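# Positive Feedback Replaces Mixing in the Monotone Single Index Multi-variate Autoregressive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In an autoregressive network, the order in which isotonic regression sorts the observations of a node depends on that node's own noise. We ask which networks can be fitted reliably in spite of this. For the monotone single index multi-variate autoregressive model (SIMAM), we give an answer in terms of the signs of the edges. Suppose that no feedback loop through a node is negative, and that its conditional law is Gaussian, Bernoulli, Poisson or a strongly log-concave location family. Then isotonic least squares along the true index estimates any bounded monotone link with in-sample mean squared error $O((\log T/T)^{2/3})$, where $T$ is the number of time points. No mixing, stability or smoothness condition is needed.

Neither hypothesis can be dropped. For general additive sub-Gaussian noise, the worst-case error is $T^{-1/2}$, up to a factor $\sqrt{\log T}$. In a six-node Bernoulli network with one inhibitory edge, isotonic regression interpolates the noise, and no estimator is uniformly consistent over monotone links.

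## 1 Introduction

Time series of social media posts, crimes or neural spikes are often summarized by an *influence network*, whose edges are excitatory or inhibitory. To estimate such a network without fixing a link function, Gao and Raskutti (2021) introduced the monotone SIMAM,
$$\mathbb E(X_{t,j}\mid X_{t-1})=f_j^*(X_{t-1}^\top u_j^*),\qquad j=1,\dots,M,$$
with unknown non-decreasing links $f_j^*$. They fit each link by isotonic regression, and seek the error rate of independent data by using martingale concentration in place of mixing.

This approach meets an obstacle. Isotonic regression averages the noise over blocks that are consecutive *after sorting by the index*. If node $j$ lies on a cycle, its noise at time $t$ moves later index values, and so helps to decide which block contains $t$. The block sums are then not martingales. We therefore ask:

> Which networks can sort their own noise so that isotonic regression mistakes it for signal?

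The sign of the feedback should matter. Under positive feedback, a large noise value raises later indices and lowers its own rank. This suggests a spurious decreasing trend, which an increasing fit cannot follow. Negative feedback does the reverse. The intuition is only partly right, because a decreasing trend can contain short increasing stretches. Whether these affect the rate turns out to depend on the noise distribution.

### 1.1 Related works

With a fixed design, isotonic least squares has mean squared error of the optimal order $T^{-2/3}$, and it adapts to piecewise constant signals (Zhang, 2002; Chatterjee et al., 2015; Bellec, 2018). Balabdaoui et al. (2019) and Dai et al. (2021) study the monotone single index model with independent observations. For Harris recurrent designs, Bertail et al. (2024) obtain pointwise rates. Their errors are independent and centered given the entire design, which rules out the feedback considered here.

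Adaptive designs are known to be difficult for threshold functions, because the design can perform a binary search (Littlestone, 1988; Kotłowski et al., 2016). Our examples implement this idea inside a fixed network. One known remedy is to give the covariates bounded conditional densities with respect to a base measure (Rakhlin et al., 2011; Block et al., 2024). Another is to fit a class with small covers in the supremum norm (Ziemann and Tu, 2022). Bounded monotone functions have no finite covers of that kind at small scales, and we assume nothing about the density of the design.

Monotonicity of a sampling rule determines the sign of the bias of a sample mean in bandit problems (Nie et al., 2018; Shin et al., 2019). Assaf et al. (2013) describe what happens when the steps of a random walk are sorted by their starting levels. These are the closest precedents we know for our main inequality, which is exponential and holds uniformly over thresholds. Its proof combines the standard monotone coupling (Kamae et al., 1977) with the sum of maximized likelihoods of Shtarkov (1987). The condition on cycles is familiar from monotone dynamical systems (Sontag, 2007).

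### 1.2 Contributions

- For networks without negative feedback and with the noise laws listed in the abstract, we prove the rate $(\log T/T)^{2/3}$ (Theorem 3) and adaptation to piecewise constant links (Proposition 6). For excitatory networks, we also treat unknown sparse directions (Corollary 5).
- For general additive sub-Gaussian noise, we show that the worst-case rate of isotonic least squares is instead $T^{-1/2}$, up to $\sqrt{\log T}$ (Theorems 3 and 7).
- We show that one inhibitory edge can destroy consistency (Theorem 8). In particular, the uniform noise bound of Gao and Raskutti (2021) fails under its stated assumptions (Remark 9).
- The main tool is Lemma 10. Under positive feedback, the noise attached to the $n$ largest index values satisfies the same upper Chernoff bound as the noise at $n$ fixed times.

## 2 Preliminaries

### 2.1 Notations

We write $[T]=\{1,\dots,T\}$, $x_+=\max(x,0)$, and $\|\cdot\|$ for the Euclidean norm. Vectors are ordered coordinatewise, and scalar functions act on them coordinatewise. The relation $P\preceq P'$ is the usual stochastic order. The letter $C$ denotes universal constants.

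### 2.2 Partial ordering and isotonic regression

For $V\in\mathbb R^T$, let
$$\mathcal M_V=\{g\in\mathbb R^T:\ g_s\le g_t\text{ whenever }V_s\le V_t\},$$
and let $\operatorname{iso}_V$ be the Euclidean projection onto this convex cone. The fit $\hat\theta=\operatorname{iso}_V(Y)$ satisfies (Robertson et al., 1988, Chapter 1)
$$\langle Y-\hat\theta,\,g-\hat\theta\rangle\le0\quad\text{for all }g\in\mathcal M_V,\tag{1}$$
$$\hat\theta_t=\max_{a\le V_t}\ \min_{b\ge V_t}\ \operatorname{average}\{Y_s:\ a\le V_s\le b\}.\tag{2}$$

An *upper set* of $V$ is a set $\{t:V_t\ge c\}$, possibly empty. A *lower set* is the complement of an upper set. There is at most one upper set of each size. If $g\in\mathcal M_V$, then $\{t:g_t>a\}$ is an upper set and $\{t:g_t<a\}$ is a lower set.

## 3 Model and Estimator

### 3.1 The monotone SIMAM

Node $i\in[M]$ has a direction $u_i^*\in\mathbb R^M$ and a non-decreasing link $f_i^*$. It also has a family of laws $P_{i,m}$, indexed by their mean $m$ and stochastically non-decreasing in $m$. Given the past, the coordinates of $X_t$ are independent, with
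$$X_{t,i}\sim P_{i,\,f_i^*(X_{t-1}^\top u_i^*)}.$$
The initial state $X_0$ is arbitrary. We allow *noiseless* nodes, for which $P_{i,m}=\delta_m$. These can store lags and filters of the past. Directions can be normalized by rescaling the arguments of the links.

Fix a node $j$, and drop the subscript from $f_j^*$, $u_j^*$ and $P_{j,m}$. For $t\in[T]$, put
$$Y_t=X_{t,j},\qquad \theta_t=f^*(X_{t-1}^\top u^*),\qquad Z_t=Y_t-\theta_t .$$
Let $\mathbf X$ be the matrix with rows $X_0^\top,\dots,X_{T-1}^\top$.

### 3.2 Connection with signed graphs

Draw an edge $i\to k$ whenever $u_{ki}^*\ne0$, and give it the sign of $u_{ki}^*$. The sign of a directed walk is the product of its edge signs. A network is *excitatory* if all its edges are positive.

Generate each $X_{t,i}$ by applying its conditional quantile function to an independent uniform variable $U_{t,i}$. Let $\omega$ consist of $X_0$ and all $U_{t,i}$ with $i\ne j$. For fixed $\omega$, we can feed arbitrary values $y_1,y_2,\dots$ into node $j$ and run the other nodes. This defines functions $x_t$ with $X_t=x_t(Y_1,\dots,Y_t;\omega)$. Given $\omega$ and $Y_1,\dots,Y_{t-1}$, the variable $Y_t$ has law $P_{\theta_t}$.

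Call $u\in\mathbb R^M$ *admissible* if $x_t(y;\omega)^\top u$ is non-decreasing in $y$ for every $t$ and $\omega$.

**Lemma 1.** *If every closed directed walk through $j$ is positive, then $u^*$ is admissible. In an excitatory network, every $u\ge0$ is admissible.*

### 3.3 Profile least squares

Given a deterministic finite set $\mathcal U$ of directions, define
$$\hat u\in\arg\min_{u\in\mathcal U}\|Y-\operatorname{iso}_{\mathbf Xu}(Y)\|,\qquad \hat\theta=\operatorname{iso}_{\mathbf X\hat u}(Y).\tag{3}$$
The choice $\mathcal U=\{u^*\}$ gives ordinary isotonic regression along the true index.

## 4 Main results

### 4.1 Assumptions

#### 4.1.1 Assumptions on the network and the link

**(A1)** Every closed directed walk through $j$ is positive. Equivalently, the strongly connected component of $j$ contains no negative directed cycle.

**(A2)** The link $f^*$ takes values in a compact interval $J$ of length $H>0$, on which the family $(P_m)$ is defined.

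The link may be discontinuous, and the other nodes may be unbounded or explosive.

#### 4.1.2 Assumptions on the noise distribution

Define the log moment generating function and the tilted laws by
$$\psi_m(\lambda)=\log\int e^{\lambda(y-m)}P_m(dy),\qquad P_m^\lambda(dy)=e^{\lambda(y-m)-\psi_m(\lambda)}P_m(dy).$$

**(A3)** There is $\sigma>0$ such that, for $m\le m'$ in $J$ and $|\lambda|\le1/\sigma$,
$$\psi_m(\lambda)\le\sigma^2\lambda^2/2\qquad\text{and}\qquad P_m^\lambda\preceq P_{m'}^\lambda .$$

We call the noise *regular* if, in addition, for $|\lambda|,|\lambda'|\le1/\sigma$,
$$P_m^\lambda\preceq P_{m'}^{\lambda'}\quad\text{whenever}\quad m\le m'\ \text{ and }\ m+\sigma^2\lambda\le m'+\sigma^2\lambda'.\tag{4}$$
In words, a decrease in the tilt can be compensated by an increase in the mean.

**Lemma 2.** *Assumption (A3) holds if $P_m$ is the law of $m+\xi$ for a centered $\sigma$-sub-Gaussian variable $\xi$. It holds, and the noise is regular, in each of the following cases:*

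1. *Bernoulli laws, with $\sigma=1/2$;*
2. *Poisson laws, with $\sigma^2=\max(1,2\max J)$;*
3. *additive centered noise with density $q(z)e^{-z^2/(2\sigma^2)}$, where $q$ is log-concave. This includes Gaussian and centered truncated Gaussian noise.*

### 4.2 Convergence guarantee

**Theorem 3.** *Assume (A1)–(A3), and let every direction in $\mathcal U$ be admissible. For $\gamma\in(0,1)$, put $\ell=\log\big(8(T+1)|\mathcal U|/\gamma\big)$. With probability at least $1-\gamma$, the estimator (3) satisfies*
$$\frac1T\|\hat\theta-\theta\|^2\le\frac3T\min_{u\in\mathcal U}\|f^*(\mathbf Xu)-\theta\|^2+C\left(r_T+\frac{\sigma H\ell+\sigma^2\ell^2}{T}\right),$$
*where*
$$r_T=\begin{cases}(\sigma^2H\ell/T)^{2/3}&\text{if the noise is regular},\\[2pt] \sigma H\sqrt{\ell/T}&\text{in general}.\end{cases}$$

For $\mathcal U=\{u^*\}$ the first term vanishes. Integrating the tail bound then gives expected errors $O((\log T/T)^{2/3})$ and $O((\log T/T)^{1/2})$, respectively. The constants depend only on $\sigma$ and $H$. They do not depend on the number of nodes, the edge weights or the initial state.

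**Remark 4.** The proof uses the network only to show that the index and the mean are non-decreasing functions of the past responses, given $\omega$. It therefore also covers time-varying dynamics and unbounded memory. One example is a discrete-time version of the isotonic Hawkes process of Wang et al. (2016), with non-negative kernels and a bounded link.

For an unknown direction, let $\mathcal U$ be a $T^{-1}$-net of the non-negative unit vectors with at most $s$ nonzero entries. A volume bound allows $|\mathcal U|\le(3MT)^s$, so that $\ell\le C\{s\log(3MT)+\log(1/\gamma)\}$.

**Corollary 5.** *Let the network be excitatory, and assume (A2) and (A3) with regular noise. Suppose that $u^*$ is an $s$-sparse unit vector, $f^*$ is $L$-Lipschitz, and $|X_{t,i}|\le M_x$ for all $t,i$. With probability at least $1-\gamma$,*
$$\frac1T\|\hat\theta-\theta\|^2\le\Delta_T:=\frac{6sL^2M_x^2}{T^2}+C\left[\Big(\frac{\sigma^2H\ell}{T}\Big)^{2/3}+\frac{\sigma H\ell+\sigma^2\ell^2}{T}\right].$$
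*Suppose also that the identifiability condition of Gao and Raskutti holds: $T^{-1}\|f(\mathbf Xu)-\theta\|^2\ge\alpha\|u-u^*\|^2-\epsilon^2$ for all non-decreasing $f$ and all $s$-sparse unit vectors $u$. Then $\|\hat u-u^*\|^2\le(\epsilon^2+\Delta_T)/\alpha$ on the same event.*

Regular noise also preserves the adaptivity of isotonic regression.

**Proposition 6.** *Assume (A1)–(A3) with regular noise, and let $\hat\theta=\operatorname{iso}_{\mathbf Xu^*}(Y)$. If $f^*$ takes at most $k$ values, then*
$$\frac1T\mathbb E\|\hat\theta-\theta\|^2\le\frac{Ck\sigma^2\log^2(T+1)}{T}.$$

### 4.3 Lower bounds

In the next two results the network does not depend on $T$, and $\hat\theta=\operatorname{iso}_{\mathbf Xu^*}(Y)$ uses the true direction. The first shows that the slower exponent in Theorem 3 is attained.

**Theorem 7.** *There is an excitatory network with Lipschitz links, in which $f^*$ takes values in $[0,1]$ and the $Z_t$ are independent uniform signs, such that*
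$$\frac1T\mathbb E\|\hat\theta-\theta\|^2\ge\frac1{28\sqrt T}\qquad\text{for every }T.$$

**Theorem 8.** *There is a bounded six-node network with Lipschitz links, a Bernoulli node $j$ and exactly one negative edge, such that almost surely*
$$\hat\theta=Y\quad\text{and}\quad\frac1T\|\hat\theta-\theta\|^2\ge\frac1{12}\qquad\text{for every }T.$$
*Moreover, let $f^*$ range over all non-decreasing maps $\mathbb R\to[0,1]$, with the rest of this network fixed and known. Then every estimator $\tilde\theta$ based on $X_0,\dots,X_T$ satisfies*
$$\sup_{f^*}\frac1T\mathbb E\|\tilde\theta-\theta\|^2\ge\frac1{48}.$$

**Remark 9.** A lemma in Section 7.2 of Gao and Raskutti (2021) bounds $T^{-1/2}\|\operatorname{iso}_{\mathbf Xu}(Y)-\operatorname{iso}_{\mathbf Xu}(\theta)\|$ by $O(T^{-1/3})$, up to logarithms, for all sparse $u$. In Theorem 8 this quantity is at least $12^{-1/2}$ at $u=u^*$.

The example meets their Lipschitz, noise and boundedness assumptions. Their identifiability assumption holds trivially with $\epsilon^2=4\alpha$, and these two constants do not enter the lemma's bound. The step that fails is the application of a martingale tail bound to blocks of the sorted sample. Their convergence theorem for projected gradient descent rests on this lemma. We do not claim that its conclusion is false.

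## 5 Example Networks

In both examples, $Y$ is node $j$, all other nodes are noiseless, and the index of $Y_t$ is $V_t=R_{t-1}$.

### 5.1 One inhibitory edge

*Proof of Theorem 8.* Consider the network
$$\begin{aligned}
Y_t&\sim\operatorname{Bernoulli}\big(f^*(R_{t-1})\big), & W_t&=W_{t-1}/2,\\
G_t&=(Y_{t-1}+W_{t-1}-1)_+, & R_t&=R''_{t-1}+W_{t-1}-G_{t-1},\\
R'_t&=R_{t-1}, & R''_t&=R'_{t-1},
\end{aligned}$$
started from $Y_0=G_0=R_0=0$, $W_0=1$ and $R_0'=R_0''=3$. The only negative edge is $G\to R$.

We have $W_t=2^{-t}$ and $G_{t+1}=2^{-t}Y_t$. Hence
$$(V_1,V_2,V_3)=(0,4,7/2),\qquad V_{t+3}=V_t-2^{-t-1}(2Y_t-1)\quad(t\ge1).$$
Along each residue class modulo 3, the index moves by less than $1/2$ in total. Thus $|V_t|<1/2$ for $t\equiv1\pmod3$, and $3<V_t<5$ otherwise. All nodes stay in $[-1,5]$.

Take $f^*(v)=f_0(v):=\min\{1,\max(1/2,v/2)\}$. The $Y_t$ with $t\equiv1$ are independent fair bits, and all other $Y_t$, $t\ge1$, equal 1. Let $c=\lim_kV_{3k+1}$. For $t\equiv1$,
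$$V_t-c=\sum_{k\ge0}2^{-t-3k-1}(2Y_{t+3k}-1),$$
and this sum has the sign of its first term. Therefore
$$Y_t=\mathbf 1\{V_t>c\}\qquad\text{for every }t\ge1.\tag{5}$$
It follows that $Y\in\mathcal M_V$ and $\hat\theta=Y$. The loss is $\|Y-\theta\|^2=\lceil T/3\rceil/4\ge T/12$.

For a fixed number $c$, the link $f_c=\mathbf 1\{\cdot>c\}$ makes the network deterministic. By (5) and induction on $t$, if $c$ is the limit above, this deterministic trajectory is the one realized under $f_0$. Its mean vector is $Y$.

Taking expectations under $f_0$, any estimator satisfies
$$\mathbb E\|\tilde\theta-\theta\|^2+\mathbb E\|\tilde\theta-Y\|^2\ge\tfrac12\mathbb E\|Y-\theta\|^2\ge T/24.$$
The first term is the risk at $f_0$, and the second is an average of risks at the links $f_c$. One of the two is at least $T/48$. ∎

### 5.2 An excitatory network with sign noise

*Proof of Theorem 7.* Longer lags can be implemented by chains of noiseless copy nodes with positive edges, so we use them freely. Put
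$$\operatorname{clip}(x)=\min(1,x_+),\qquad f^*(v)=\operatorname{clip}(2v-1/2),\qquad h(x)=\min\{2x,(3+x)/4\}.$$
With independent uniform signs $Z_t$, define
$$\begin{aligned}
Y_t&=f^*(R_{t-1})+Z_t, & B_t&=\operatorname{clip}(Y_{t-1}),\\
W_t&=h(W_{t-4}), & \bar W_t&=-h(-\bar W_{t-4}),\\
G_t&=(B_{t-1}+W_{t-2}-1)_+, & R_t&=R_{t-4}+2G_{t-1}+\bar W_{t-3}.
\end{aligned}$$
All links are non-decreasing and Lipschitz, and all edges are positive. Values at times $t\le0$ are zero, except that $W_{-3}=-\bar W_{-3}=3/4$ and $R_{-3}=R_{-2}=R_{-1}=-1$.

Then $\bar W=-W$, $W_{4n-3}=1-4^{-n-1}$, and $W_t=0$ at all other times. For $t\ge1$ we have $B_{t+1}=\mathbf 1\{Z_t=1\}$ and $G_{t+2}=W_t\mathbf 1\{Z_t=1\}$. Consequently,
$$(V_1,V_2,V_3,V_4)=(0,-1,-1,-1),\qquad V_{t+4}=V_t+W_tZ_t .$$

Let $\zeta_n=Z_{4n-3}$, $S_n=\sum_{k\le n}\zeta_k$ and $c=-\sum_{k\ge1}4^{-k-1}\zeta_k$. Step $n$ of the random walk $S$ has index
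$$V_{4n-3}=S_{n-1}-\sum_{k<n}4^{-k-1}\zeta_k=S_{n-1}+c+\sum_{k\ge n}4^{-k-1}\zeta_k .$$
This is within $1/12$ of $S_{n-1}$, and the last sum has the sign of $\zeta_n$. Also $|c|\le1/12$, and $V_t=-1$ at the remaining times. The observations with $V_t>c$ are therefore exactly:

- the up-steps from levels $k\ge0$, at which $Y_t\ge1$;
- the down-steps from levels $k+1\ge1$, at which $Y_t=0$.

For $k\ge0$, match the $r$-th down-step from $k+1$ with the $r$-th up-step from $k$. The up-step occurs earlier, because $S_0=0$, and it has a smaller index. Hence the average of $Y$ over any nonempty set $\{t\le T:c<V_t\le b\}$ is at least $1/2$. By (2), $\hat\theta_t\ge1/2$ whenever $V_t>c$.

At each up-step from level 0 we have $\theta_t=0$, so the squared error there is at least $1/4$. With $N=\lceil T/4\rceil$,
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac18\sum_{n=0}^{N-1}\mathbb P(S_n=0)=\frac18\mathbb E|S_N|\ge\frac18\sqrt{N/3}\ge\frac{\sqrt T}{28}.$$
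The equality follows from $\mathbb E|S_{n+1}|-\mathbb E|S_n|=\mathbb P(S_n=0)$. The next step is Hölder's inequality, with $\mathbb ES_N^2=N$ and $\mathbb ES_N^4\le3N^2$. ∎

The node $R$ is unbounded here, as Theorem 3 permits. The process is unchanged if the link is replaced by $\mathbf 1\{v>1/2\}$. With that link and Gaussian noise in place of signs, Proposition 6 gives error $O(\log^2T/T)$ on the same network.

## 6 Proof Overview

The proof of Theorem 3 has two steps. We first bound weighted noise sums over upper sets, from one side only. We then write the error of any monotone fit as a mixture of sums of exactly the kinds that are controlled. The lemmas are proved in the appendix.

Throughout this section, (A1)–(A3) hold and $V=\mathbf Xu$ for a fixed admissible $u$. After subtracting a constant from $Y$, $\theta$ and the fits, we take $J=[0,H]$. Put
$$p=(T+1)e^{-\ell}=\frac{\gamma}{8|\mathcal U|},$$
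and note that $\ell\ge\max(2,\log T)$.

### 6.1 An exponential inequality for sorted noise

**Lemma 10.** *Let $w:J\to[0,1/\sigma]$. Suppose either that $w$ is constant, or that the noise is regular and $w$ is $\sigma^{-2}$-Lipschitz. Let $I_n$ be the upper set of $V$ of size $n$, when there is one. For every $0\le n\le T$,*
$$\mathbb E\left[\exp\Big\{\sum_{t\in I_n}\Big(w(\theta_t)Z_t-\frac{\sigma^2w(\theta_t)^2}2\Big)\Big\}\mathbf 1\{I_n\text{ exists}\}\right]\le1.\tag{6}$$
*The same holds for lower sets, with $-Z_t$ in place of $Z_t$.*

The set $I_n$ depends on the whole trajectory, so (6) does not follow from optional stopping. We tilt the process whenever $V_t\ge c$, and couple the tilted processes for all $c$. Positive feedback makes the sets of tilted times nested, so at most one of the coupled paths has exactly $n$ of them.

Define
$$D^\pm(w)=\max_I\sum_{t\in I}\Big(\pm w(\theta_t)Z_t-\frac{\sigma^2w(\theta_t)^2}2\Big),\qquad K^\pm(a)=\max_I\sum_{t\in I}(\pm Z_t-a),$$
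where $I$ ranges over upper sets for the sign $+$, and over lower sets for the sign $-$. Summing (6) over $n$ gives
$$\mathbb E\,e^{D^\pm(w)}\le T+1.\tag{7}$$

### 6.2 Bounding the noise term

**Lemma 11.** *With probability at least $1-2p$, for both signs,*
$$K^\pm(0)\le\sigma\sqrt{2T\ell}+2\sigma\ell\qquad\text{and}\qquad\int_0^\infty K^\pm(a)\,da\le6\sigma^2\ell^2 .$$

Following the offset method of Liang et al. (2015), put
$$F(g)=4\langle Z,g-\theta\rangle-\|g-\theta\|^2.$$
A fast rate requires noise sums restricted to narrow ranges of $\theta_t$. A sharp cutoff would break the monotone coupling. Regularity permits a gradual cutoff, and this is enough.

**Lemma 12.** *Suppose that the noise is regular, and fix $0<\eta\le\sigma$. With probability at least $1-2p$,*
$$\sup_{g\in\mathcal M_V\cap[0,H]^T}F(g)\le8\sigma^2\ell\Big(\frac H\eta+1\Big)+\frac32T\eta^2 .$$

### 6.3 Completing the proof

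*Proof of Theorem 3.* We use one standard bound. Let $(d_t)$ be predictable with $|d_t|\le H$, and let $0<\lambda\le1/(\sigma H)$. By (A3), the exponential supermartingale and Markov's inequality, with probability at least $1-e^{-\ell}$,
$$-\langle Z,d\rangle\le\frac\ell\lambda+\frac{\lambda\sigma^2}2\|d\|^2.\tag{8}$$

*Reduction to $F$.* For $u\in\mathcal U$, put $d=f^*(\mathbf Xu)-\theta$. Since $f^*(\mathbf Xu)\in\mathcal M_{\mathbf Xu}$, definition (3) gives $\|Y-\hat\theta\|^2\le\|Z-d\|^2$. Expanding, doubling and rearranging yields
$$\|\hat\theta-\theta\|^2\le2\|d\|^2-4\langle Z,d\rangle+F(\hat\theta).$$
Apply (8) with $\lambda=(2\sigma^2+\sigma H)^{-1}$ to obtain
$$\|\hat\theta-\theta\|^2\le3\|d\|^2+4(2\sigma^2+\sigma H)\ell+F(\hat\theta).\tag{9}$$
It remains to bound $F$ on $\mathcal M_V$ for each $V=\mathbf Xu$ with $u\in\mathcal U$.

*Values outside $[0,H]$.* Write $g\in\mathcal M_V$ as $g=\bar g+h^+-h^-$, where $h^+=(g-H)_+$ and $h^-=(-g)_+$. Then $\bar g\in\mathcal M_V\cap[0,H]^T$. Because $\theta\in[0,H]^T$,
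$$\|g-\theta\|^2\ge\|\bar g-\theta\|^2+\|h^+\|^2+\|h^-\|^2.$$
Moreover,
$$\pm4\langle Z,h^\pm\rangle-\|h^\pm\|^2=\int_0^\infty\sum_{t:\,h_t^\pm>a}(\pm4Z_t-2a)\,da\le8\int_0^\infty K^\pm(a)\,da.$$
Lemma 11 therefore gives $F(g)\le F(\bar g)+96\sigma^2\ell^2$.

*Regular noise.* Apply Lemma 12 with $\eta=\min\{\sigma,(\sigma^2H\ell/T)^{1/3}\}$. We have $\sigma^2H\ell/\eta\le\sigma H\ell+Tr_T$ and $T\eta^2\le Tr_T$. Hence
$$F(\bar g)\le10\,Tr_T+8\sigma H\ell+8\sigma^2\ell .$$

*General noise.* In this case we use
$$\langle Z,\bar g\rangle=\int_0^H\sum_{t:\,\bar g_t>a}Z_t\,da\le HK^+(0).$$
Apply (8) with $d=\theta$ and $\lambda=(\sigma H)^{-1}\min(1,\sqrt{2\ell/T})$. This gives $-\langle Z,\theta\rangle\le H(\sigma\sqrt{2T\ell}+2\sigma\ell)$. Together with Lemma 11,
$$F(\bar g)\le8H\big(\sigma\sqrt{2T\ell}+2\sigma\ell\big).$$

In either case, the exceptional events for all $u\in\mathcal U$ have total probability at most $5p|\mathcal U|<\gamma$. Substituting into (9) and minimizing over $u$ proves the theorem. ∎

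## 7 Conclusion

In the monotone SIMAM, a condition on the signs of the cycles can take the place of mixing. Without negative feedback, isotonic regression keeps its fixed-design rate, up to logarithms, for Gaussian, Bernoulli and Poisson observations. General additive noise changes the worst-case exponent from $2/3$ to $1/2$, and a single inhibitory edge can prevent consistency.

Our lower bounds are worst-case statements. They use noiseless memory nodes and exponentially close index values, and they do not imply that typical inhibitory networks behave badly. We leave open whether the logarithms in Theorem 3 are needed. We also leave open whether projected gradient descent matches the exhaustive search of Corollary 5.

## 8 Appendix

### 8.1 Proof of Lemma 10

Condition on $\omega$. By admissibility of $u$ and $u^*$, both $V_t=V_t(y)$ and $\theta_t=\theta_t(y)$ are non-decreasing functions of $y_1,\dots,y_{t-1}$.

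For $m\in J$ and $b\in\{0,1\}$, let $Q(m,b,\cdot)$ be the quantile function of $P_m^{\,bw(m)}$. It is non-decreasing in $b$, because a non-negative tilt has a non-decreasing likelihood ratio. It is also non-decreasing in $m$. For $b=0$ or constant $w$, this is (A3). In the remaining case, $m+\sigma^2w(m)$ is non-decreasing and (4) applies.

Take independent uniform variables $U_1,\dots,U_T$. For each rational $c$, define a path $Y^c$ recursively by
$$b_t^c=\mathbf 1\{V_t(Y^c)\ge c\},\qquad Y_t^c=Q\big(\theta_t(Y^c),b_t^c,U_t\big).$$
The law of $Y^c$ has the following density with respect to the law of $Y$:
$$L_c(y)=\exp\sum_{t:\,V_t(y)\ge c}\Big\{w(\theta_t)(y_t-\theta_t)-\psi_{\theta_t}\big(w(\theta_t)\big)\Big\},\qquad\theta_t=\theta_t(y).$$

Let $c\le c'$, and suppose that $Y_s^c\ge Y_s^{c'}$ for all $s<t$. Then $V_t(Y^c)\ge V_t(Y^{c'})$, so $b_t^c\ge b_t^{c'}$. Also $\theta_t(Y^c)\ge\theta_t(Y^{c'})$. Monotonicity of $Q$ gives $Y_t^c\ge Y_t^{c'}$. By induction, $b^c\ge b^{c'}$.

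In particular, if $b^c$ and $b^{c'}$ have the same number of ones, they are equal. The recursion then forces $Y^c=Y^{c'}$.

Enumerate the rationals. Let $\Omega_c$ be the set of $y$ for which $c$ is the first rational in the enumeration with $\#\{t:V_t(y)\ge c\}=n$. These sets partition the event that $I_n$ exists.

The events $\{Y^c\in\Omega_c\}$ are also disjoint. Indeed, if $Y^c\in\Omega_c$ and $Y^{c'}\in\Omega_{c'}$, then $b^c$ and $b^{c'}$ both have $n$ ones. Hence $Y^c=Y^{c'}\in\Omega_c\cap\Omega_{c'}$, and so $c=c'$.

Since $\psi_m(\lambda)\le\sigma^2\lambda^2/2$, the left side of (6) is at most
$$\sum_c\mathbb E\big[L_c(Y)\mathbf 1\{Y\in\Omega_c\}\big]=\sum_c\mathbb P(Y^c\in\Omega_c)\le1 .$$
Averaging over $\omega$ proves (6).

For lower sets, apply the same argument to $(-Y,-\theta,-V)$ and the weight $m\mapsto w(-m)$. The maps $y\mapsto-V_t(-y)$ and $y\mapsto-\theta_t(-y)$ are non-decreasing, and both (A3) and (4) are invariant under this reflection. ∎

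### 8.2 Proof of Lemma 11

For each $n\in[T]$, apply (6) with the constant weight $\lambda_n=\sigma^{-1}\min(1,\sqrt{2\ell/n})$. By Markov's inequality, outside an event of probability $Te^{-\ell}\le p$, every nonempty upper set satisfies
$$\sum_{t\in I_n}Z_t\le\frac\ell{\lambda_n}+\frac{n\sigma^2\lambda_n}2\le\max\big\{\sigma\sqrt{2n\ell},\,2\sigma\ell\big\}.$$
This gives the bound on $K^+(0)$, and shows that $K^+(a)=0$ for $a\ge2\sigma\ell$.

Since $\sigma\sqrt{2n\ell}-na\le\sigma^2\ell/(2a)$, we also have
$$K^+(a)\le2\sigma\ell+\min\Big\{\sigma\sqrt{2T\ell},\ \frac{\sigma^2\ell}{2a}\Big\}.$$
Splitting the integral at $a=\sigma/\sqrt T$ yields
$$\int_0^\infty K^+(a)\,da\le4\sigma^2\ell^2+\sigma^2\sqrt{2\ell}+\frac{\sigma^2\ell}2\log(2\ell\sqrt T)\le6\sigma^2\ell^2,$$
where we used $\ell\ge\max(2,\log T)$. The argument for $K^-$ is the same. ∎

### 8.3 Proof of Lemma 12

Define
$$\phi(x)=\min\{1,(1/2+x/\eta)_+\},\qquad\Phi(x)=\int_{-\infty}^x\phi(z)\,dz.$$
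Since $\phi(x)+\phi(-x)=1$ and $\Phi(0)=\eta/8$,
$$\Phi(x)-\Phi(-x)=x,\qquad\Phi(x)+\Phi(-x)=|x|+2\Phi(-|x|)\le|x|+\eta/4.\tag{10}$$
Let $A=[-\eta/2,H+\eta/2]$. For $g_t,\theta_t\in[0,H]$,
$$\begin{aligned}
\Phi(g_t-\theta_t)&=\int_A\mathbf 1\{g_t>a\}\,\phi(a-\theta_t)\,da,\\
\Phi(\theta_t-g_t)&=\int_A\mathbf 1\{g_t<a\}\,\phi(\theta_t-a)\,da.
\end{aligned}\tag{11}$$

The weights $w_a^\pm(m)=\eta\sigma^{-2}\phi(\pm(a-m))$ take values in $[0,1/\sigma]$ and are $\sigma^{-2}$-Lipschitz. Write $D_a^\pm=D^\pm(w_a^\pm)$. For $g\in\mathcal M_V$, the definition of $D_a^\pm$ and the inequality $\phi^2\le\phi$ give
$$\begin{aligned}
\sum_{t:\,g_t>a}\phi(a-\theta_t)Z_t&\le\frac{\sigma^2}\eta D_a^++\frac\eta2\sum_{t:\,g_t>a}\phi(a-\theta_t),\\
-\sum_{t:\,g_t<a}\phi(\theta_t-a)Z_t&\le\frac{\sigma^2}\eta D_a^-+\frac\eta2\sum_{t:\,g_t<a}\phi(\theta_t-a).
\end{aligned}$$
Add these inequalities and integrate over $A$. By (10) and (11), every $g\in\mathcal M_V\cap[0,H]^T$ satisfies
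$$\langle Z,g-\theta\rangle\le\frac{\sigma^2}\eta\int_A(D_a^++D_a^-)\,da+\frac\eta2\sum_{t}|g_t-\theta_t|+\frac{T\eta^2}8.\tag{12}$$

By Jensen's inequality and (7),
$$\mathbb E\exp\Big\{\frac1{H+\eta}\int_AD_a^\pm\,da\Big\}\le T+1 .$$
Thus, with probability at least $1-2p$, both integrals $\int_A D_a^\pm\,da$ are at most $(H+\eta)\ell$. To finish, multiply (12) by 4 and use $2\eta|x|\le x^2+\eta^2$. ∎

### 8.4 Proof of Proposition 6

Let $V=\mathbf Xu^*$ and $\rho(x)=\min(x,x^2)$. Fix $a\in\mathbb R$, and put
$$I=\{t:\hat\theta_t>a\},\qquad w(m)=\min\{(a-m)_+/\sigma^2,\ 1/\sigma\}.$$
The number $w(\theta_t)$ is a non-increasing function of $V_t$, and the values of $\hat\theta$ on $I$ strictly exceed those off $I$. Hence $\hat\theta-\delta\,w(\theta)\mathbf 1_I\in\mathcal M_V$ for small $\delta>0$. By (1), $\sum_{t\in I}w(\theta_t)(Y_t-\hat\theta_t)\ge0$, and so
$$\sum_{t\in I}w(\theta_t)Z_t\ge\sum_{t\in I}w(\theta_t)(a-\theta_t).$$
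Since $\sigma^2w(m)^2\le w(m)(a-m)=\rho((a-m)_+/\sigma)$, it follows that
$$D^+(w)\ge\frac12\sum_{t\in I}\rho\big((a-\theta_t)_+/\sigma\big).$$

Let $m$ be one of the values of $f^*$. For $x>0$, put $N(x)=\#\{t:\theta_t=m,\ \hat\theta_t>m+\sigma x\}$. Taking $a=m+\sigma x$ and using (7), we obtain $\mathbb Ee^{N(x)\rho(x)/2}\le T+1$. With $\Lambda=\log(T+1)$, the inequalities of Jensen and Markov give
$$\mathbb EN(x)\le\min\Big\{T,\ \frac{2\Lambda}{\rho(x)},\ e^{2\Lambda-\rho(x)/2}\Big\}.$$
Use these three bounds on $(0,T^{-1/2})$, $(T^{-1/2},4\Lambda)$ and $(4\Lambda,\infty)$, respectively. Then
$$\mathbb E\sum_{t:\,\theta_t=m}(\hat\theta_t-m)_+^2=2\sigma^2\int_0^\infty x\,\mathbb EN(x)\,dx\le2\sigma^2\Big(\frac12+9\Lambda^2+8\Lambda+4\Big)\le C\sigma^2\Lambda^2 .$$
Reflection gives the same bound for the negative parts. Summing over the $k$ values of $m$ completes the proof. ∎

### 8.5 Other supporting results

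*Proof of Lemma 1.* Let $\mathcal C$ be the strongly connected component of $j$. For $i\in\mathcal C$, all walks from $j$ to $i$ have the same sign $\kappa_i$, because they can all be closed by the same return walk. Thus $\kappa_j=1$, and an edge $i\to k$ inside $\mathcal C$ has sign $\kappa_i\kappa_k$.

A parent of a node of $\mathcal C$ either lies in $\mathcal C$ or cannot be reached from $j$. In the second case its values do not depend on $y$. Hence, for $k\in\mathcal C$,
$$\kappa_k\,x_{t-1}^\top u_k^*=\sum_{i\in\mathcal C}|u_{ki}^*|\,\kappa_ix_{t-1,i}+(\text{a term not depending on }y).$$
For $k\ne j$, the value $x_{t,k}$ is a non-decreasing function of $x_{t-1}^\top u_k^*$, while $x_{t,j}=y_t$. By induction on $t$, each $\kappa_ix_{t,i}$ with $i\in\mathcal C$ is non-decreasing in $y$. The display with $k=j$ then shows that $u^*$ is admissible.

In an excitatory network, the same induction applies to all nodes, with $\kappa_i=1$. ∎

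*Proof of Lemma 2.* For additive noise, $P_m^\lambda$ is a translate by $m$ of a law that depends only on $\lambda$. This gives (A3).

In cases 1 and 2, the bound on $\psi_m$ follows from Hoeffding's lemma and from $e^\lambda-1-\lambda\le\lambda^2$ for $|\lambda|\le1$, respectively. Both are natural exponential families. If $\nu(m)$ is the natural parameter, then $\nu'(m)=1/\operatorname{Var}(P_m)\ge\sigma^{-2}$, and $P_m^\lambda$ has natural parameter $\nu(m)+\lambda$. The conditions in (4) imply $\nu(m)+\lambda\le\nu(m')+\lambda'$, which gives the stochastic order. A degenerate endpoint is unchanged by tilting and is extreme in the stochastic order, so (4) holds there as well.

In case 3, the density of $P_m^\lambda$ is proportional to
$$q(y-m)\exp\Big\{-\frac{(y-m-\sigma^2\lambda)^2}{2\sigma^2}\Big\}.$$
Translates of a log-concave function have monotone likelihood ratio. Applying this to each factor proves (4) for all real $m,m',\lambda,\lambda'$. In particular, $P_0^\lambda\preceq P_{\sigma^2\lambda}^0$ for $\lambda\ge0$. Comparing means gives $\psi_0'(\lambda)\le\sigma^2\lambda$. The reverse inequality holds for $\lambda\le0$, and integration gives $\psi_m(\lambda)=\psi_0(\lambda)\le\sigma^2\lambda^2/2$. ∎

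*Proof of Corollary 5.* By Lemma 1, every element of the net is admissible. Choose $u\in\mathcal U$ with $\|u-u^*\|\le1/T$. Since $u-u^*$ has at most $2s$ nonzero entries,
$$|f^*(X_{t-1}^\top u)-\theta_t|\le LM_x\sqrt{2s}/T .$$
Theorem 3 gives the first claim. The second follows from the identifiability condition, because $\hat\theta=\hat f(\mathbf X\hat u)$ for some non-decreasing $\hat f$. ∎
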